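\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}
\newtheorem{fact}[defn]{Fact}

\newcommand{\Min}{\mathit{Min}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\All}{\mathsf{All}}
\newcommand{\inc}{{\bowtie}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\UU}{\mathrm{UP}\cap\mathrm{coUP}}

\begin{document}

\title{A Size Dichotomy for Invariant Belief Change on Grounded Priority Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Size Dichotomy for Grounded Priority Graphs}
\institute{}
\maketitle

\begin{abstract}
Priority graphs are the belief bases of Dynamic Preference Logic. Many belief change operators cannot be performed on them, and Souza and Moreira proposed to close this gap by grounding a graph with a formula that describes the possible worlds. This work determines what grounding achieves when graphs must stay small. We consider operators on finite, not necessarily total, preorders that are invariant under isomorphism and under taking disjoint copies of a model. They include all operators defined by programs of the logic. Leaving the size of the grounding uncounted, we prove a dichotomy: either the operator agrees, on each model and input, with one of finitely many fixed transformations of ungrounded graphs, or a single change can force an exponentially larger graph. Counting the grounding, and assuming $\UU\not\subseteq\Ppoly$, we characterise the operators whose results have polynomial size in some formalism that compares worlds in polynomial time. For those that respect arbitrary disjoint unions, $\NP\not\subseteq\Ppoly$ suffices. Among these, exactly one revision and one contraction have results of polynomial size and preserve the order on each side of the input.
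\end{abstract}

\section{Introduction}

Iterated Belief Change describes an agent by a plausibility order on possible worlds, and studies how new information changes that order. As there are exponentially many worlds, an actual agent must work with a short description of the order, such as a prioritised belief base.

In Dynamic Preference Logic (DPL)~\cite{girard,girardrott}, plausibility orders need not be total, and they are described by priority graphs~\cite{ars,liu}. Some operators have a direct counterpart on these graphs. Lexicographic Revision, for instance, adds the input as a node of highest priority. Souza et al.~\cite{smv} showed, however, that no graph transformation satisfies the postulates of Natural Revision, because a graph does not say which worlds are possible. Souza and Moreira~\cite{sm} therefore added this information to the graph as a formula, its \emph{grounding}, with a view to the computational use of DPL.

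With a grounding, every operator can be represented, since one may list the worlds and write down the new order. The question that remains is which operators can be represented without losing the brevity for which bases were introduced.

Size has been studied for particular operators. Cadoli et al.~\cite{cdls} classified several classical ways of revising a propositional knowledge base, and related work~\cite{cdss} shows that circumscription has no short propositional description unless the polynomial hierarchy collapses. For total orders, Rott~\cite{rott} represents many iterated operators on prioritised bases, and Schwind et al.~\cite{sklm} study the complexity of inference on stratified bases. Liberatore~\cite{lib} proves that a history of natural revisions translates into a history of lexicographic revisions, i.e.\ a linear priority graph, of polynomial size. We know of no earlier classification of a general class of operators on partial orders.

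In this work, we give such a classification. Our operators are \emph{neutral}, i.e.\ invariant under isomorphism, and \emph{replication invariant}, i.e.\ they treat each of several disjoint copies of a model as they treat the model alone. We assume neither definability nor computability. We identify a finite family of \emph{plain} transformations, which ignore the grounding, and prove the following.

\begin{itemize}
\item Either the operator agrees with a plain transformation on each model and input, or one change can turn a graph of $O(n)$ literals into one of size at least $2^{n/5}$ (Theorem~\ref{th:main}). Thus, if graphs are to stay small, all that a grounding can contribute is the choice of a plain transformation. This result is unconditional and does not count the size of the grounding.
\item Count the grounding, allow any representation that compares worlds in polynomial time, and assume $\UU\not\subseteq\Ppoly$. Then results have polynomial size iff, for each model and input, the new relation between two distinct worlds is determined by their old relation and the truth values of the input (Theorem~\ref{th:compact}).
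\item If the operator respects arbitrary disjoint unions and $\NP\not\subseteq\Ppoly$, then it has graphs of polynomial size, the grounding being counted, iff a single plain transformation induces it (Theorem~\ref{th:sep}). Under the first two Darwiche--Pearl conditions, this leaves one revision and one contraction (Corollary~\ref{co:unique}).
\end{itemize}

The main idea is that a graph also orders the valuations that the grounding excludes. A small graph cannot record which valuations these are, so somewhere it must be right about several overlapping models at once. Transitivity then links its behaviour on these models and forces a rule that works for every model. Our tools are classical: amalgamation of orders, counting of short descriptions, and the standard example of Dushnik and Miller~\cite{dm}. The conditional bounds pack all instances of a hard problem into one base, a technique from knowledge compilation~\cite{ks,cdls}. Pairwise independence conditions have been studied as axioms~\cite{ars,cb}; here such a condition follows from a bound on size.

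Section~\ref{sec:post} recalls the postulates we need, and Section~\ref{sec:dpl} introduces operators and priority graphs. Section~\ref{sec:size} contains the results. Section~\ref{sec:final} discusses their limits.

\section{Iterated Belief Change and Its Postulates}\label{sec:post}

Let $\leq$ be a preorder on a finite set $W$ of worlds, lower worlds being more plausible. Two worlds stand in exactly one of the relations in
\[\All=\{<,\ >,\ \sim,\ \inc\},\]
where $\sim$ is equivalence and $\inc$ is incomparability. The $\sim$-classes are called clusters. We write $\Min_\leq X$ for the elements of $X$ with no element of $X$ strictly below them, and $\sem\varphi$ for the worlds of $W$ satisfying $\varphi$.

A change by $\varphi$ replaces $\leq$ with a preorder $\leq_{\star\varphi}$. We use the following standard conditions, read on arbitrary preorders.
\begin{itemize}
\item[] (\textsc{Faith}) If $\sem\varphi\neq\emptyset$, then $\Min_{\leq_{\star\varphi}}W=\Min_\leq\sem\varphi$.
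\item[] (\textsc{Harper}) $\Min_{\leq_{\star\varphi}}W=\Min_\leq W\cup\Min_\leq\sem{\neg\varphi}$.
\item[] (\textsc{DP12}) If $w,w'$ agree on $\varphi$, then $w\leq w'$ iff $w\leq_{\star\varphi}w'$.
\item[] (\textsc{CB}) If $w,w'\notin\Min_\leq\sem\varphi$, then $w\leq w'$ iff $w\leq_{\star\varphi}w'$.
\end{itemize}

\textsc{Faith} makes the change a revision, and \textsc{Harper} makes it a contraction. \textsc{DP12} joins the first two conditions of Darwiche and Pearl~\cite{dp}, which are also required of iterated contraction~\cite{cgmw}.

\emph{Lexicographic Revision}~\cite{npp} puts all $\varphi$-worlds strictly below all others and satisfies \textsc{DP12}. \emph{Natural Revision}~\cite{boutilier} makes $\Min_\leq\sem\varphi$ a cluster strictly below all other worlds and satisfies \textsc{CB}.

\section{Preference Models and Dynamic Operators}\label{sec:dpl}

We use the conditionally-grounded models of~\cite{sm}. Since we are interested in growth, the finite set $P$ of atoms is allowed to vary.

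\begin{defn}
A model over $P$ is a pair $M=\langle W,\leq\rangle$, where $\emptyset\neq W\subseteq 2^P$ and $\leq$ is a preorder on $W$. A dynamic operator $\star$ assigns a preorder $\leq_{\star\varphi}$ on $W$ to each $P$, each model over $P$ and each propositional formula $\varphi$ over $P$.
\end{defn}

Most operators consult only the order and the truth value of the input. We call a nonempty finite preorder whose elements are coloured $0$ or $1$ a \emph{pattern}. The pattern of $(M,\varphi)$ gives colour $1$ to the $\varphi$-worlds. An \emph{embedding} of patterns is an injection that preserves colours and preserves and reflects the order. We write $A\sqcup B$ for the disjoint union, whose two parts are mutually incomparable, and $kA$ for the disjoint union of $k$ copies of $A$.

\begin{defn}
An operator $\star$ is neutral if every isomorphism between the patterns of $(M,\varphi)$ and $(M',\varphi')$ is an isomorphism between the resulting preorders. It then assigns a preorder $A^\star$ to each pattern $A$. A neutral operator is
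\begin{itemize}
\item replication invariant if $(kA)^\star$ always restricts to $A^\star$ on each copy of $A$;
\item separable if $(A\sqcup B)^\star$ always restricts to $A^\star$ on $A$.
\end{itemize}
\end{defn}

Separability implies replication invariance. Natural and Lexicographic Revision are separable, as minimality in one part of a disjoint union does not depend on the other part.

Replication invariance also admits operators that test global properties of the model. In DPL, operators are commonly specified by programs~\cite{vbl,girardrott}. Consider those given by
\[
\pi::={\leq}\mid{<}\mid\mathsf u\mid\theta?\mid\pi\cup\pi\mid\pi\circ\pi\mid\pi^*\mid\pi^{-1},
\qquad
\theta::=q\mid\neg\theta\mid\theta\wedge\theta\mid\langle\pi\rangle\theta,
\]
with their usual relational semantics, where $\mathsf u$ is the universal relation and $q$ stands for the input. The static modalities of DPL are special cases.

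\begin{prop}
If one program denotes $\leq_{\star\varphi}$ for all models and inputs, then $\star$ is neutral and replication invariant.
\end{prop}
\begin{proof}
Neutrality is immediate. Fix $A$ and $k\geq 2$, and let $I_\pi$ be the denotation of $\pi$ in $A$. We show by simultaneous induction that each $\theta$ has the same extension in every copy as in $A$, and that in $kA$ the program $\pi$ denotes $I_\pi$ within a copy and some fixed $X_\pi\subseteq I_\pi$ from one copy to another.

For $\leq$, $<$ and tests, $X_\pi$ is empty. For $\mathsf u$ it is universal. Union and converse act on both relations. For composition, $X_{\pi\circ\rho}=(I_\pi\circ X_\rho)\cup(X_\pi\circ I_\rho)$; a detour through a further copy adds nothing, since $X_\pi\subseteq I_\pi$ and $X_\rho\subseteq I_\rho$. Iteration is a union of powers. The Boolean cases are clear, and the case $\langle\pi\rangle\theta$ follows from $X_\pi\subseteq I_\pi$. \qed
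\end{proof}

We will repeatedly glue patterns together, using the amalgamation property of preorders.

\begin{fact}\label{fa:glue}
If two patterns agree on their common elements, both are subpatterns of a pattern on their union.
\end{fact}
\begin{proof}
Take the transitive closure of the union of the two orders. In a path between elements of one pattern, every excursion into the other begins and ends at common elements. It can therefore be replaced by a step in the first pattern. \qed
\end{proof}

\subsection{Priorities and Groundings}

\begin{defn}[\cite{liu,sm}]
A P-graph $G$ over $P$ is a finite family of propositional formulas, its nodes, with a strict partial order $\prec$. It induces a preorder on $2^P$: we have $w\leq_G w'$ iff, for each node $\xi$ true at $w'$ and false at $w$, some node $\psi\prec\xi$ is true at $w$ and false at $w'$. A grounded P-graph $\langle\gamma,G\rangle$, with $\gamma$ a consistent formula, induces the restriction of $\leq_G$ to the valuations satisfying $\gamma$.
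\end{defn}

The \emph{size} $|G|$ is the total length of the nodes, and the \emph{width} is the size of a largest $\prec$-antichain. We allow repeated formulas, which can be made distinct by padding. A graph $H$ over $P$ \emph{induces the result} of a change if $\leq_H$ agrees with $\leq_{\star\varphi}$ on $W$. As in~\cite{sm}, a change leaves the grounding untouched.

Equivalently, $w\leq_G w'$ iff $w$ satisfies every node that is $\prec$-minimal among those on which $w$ and $w'$ disagree. In particular, $w\sim_G w'$ iff they agree on all nodes. This yields the following familiar operations (cf.~\cite{ars}).
\begin{itemize}
\item The disjoint union $G\parallel H$ induces ${\leq_G}\cap{\leq_H}$.
\item The graph $G;H$, in which all of $G$ precedes all of $H$, compares by $G$ and breaks the ties of $G$ by $H$.
\item The graph $\overline G$, obtained by negating every node, induces the converse of $\leq_G$.
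\end{itemize}
A set of formulas is regarded as a graph with empty $\prec$.

Our first lower bound adapts the standard example of dimension theory~\cite{dm}. A \emph{$k$-crown} in a preorder is a family of pairs $(x_i,y_i)$, $1\leq i\leq k$, with $x_i\leq y_j$ iff $i\neq j$.

\begin{lem}\label{le:crown}
If $\leq_H$ has a $k$-crown, then $H$ has at least $k$ nodes.
\end{lem}
\begin{proof}
As $x_i\not\leq_H y_i$, some node $\xi_i$ is true at $y_i$ and false at $x_i$, while the two agree on all its predecessors. Suppose $\xi_i=\xi_j$ with $i\neq j$, and let $H'$ consist of the predecessors of this node. Since $H'$ is closed under predecessors, ${\leq_H}\subseteq{\leq_{H'}}$. Hence
\[x_i\leq_{H'}y_j\sim_{H'}x_j\leq_{H'}y_i\sim_{H'}x_i.\]
So $x_i$ and $y_j$ agree on $H'$, and $\xi_i$ shows that $x_i\not\leq_H y_j$, a contradiction. \qed
\end{proof}

A \emph{presentation} of a pattern $U$ identifies its elements with distinct valuations and provides a graph $G_U$ of literals, so that the order is $\leq_{G_U}$ and the colour is the value of an atom $q$. Every pattern has one. Take atoms $p_v$ for $v\in U$, make $p_v$ true at $u$ iff $u\leq v$, put $G_U=\{p_v\mid v\in U\}$, and add atoms outside the graph to name and colour the elements.

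Let $C_n$ be a chain of $n$ new atoms, and put $Z_n=C_n\parallel\overline{C_n}$. Under $Z_n$, valuations that differ on these atoms are incomparable. On the worlds $(z,u)\in\{0,1\}^n\times U$, the graph $Z_n\parallel G_U$ therefore presents $2^nU$. We call the worlds with a given $z$ a \emph{fibre}.

\section{Belief Change and the Size of Priority Graphs}\label{sec:size}

In this section, we first construct a finite family of small transformations. We then show that they account for all neutral, replication invariant operators with small graphs. Afterwards, we include the grounding in the size of the input and return to the postulates.

\subsection{Constructing small graph transformations}

The \emph{type} of a pair $(x,y)$ of distinct elements of a pattern is $(a,b,r)$, where $a,b$ are their colours and $r\in\All$ is the relation in which $x$ stands to $y$.

\begin{defn}
A table $t$ is a set of types. Its entries are the sets $S_{ab}=\{r\mid(a,b,r)\in t\}$. For a pattern $A$, the relation $t(A)$ holds of $(x,y)$ iff $x=y$ or the type of $(x,y)$ is in $t$. The table is valid if $t(A)$ is transitive for every $A$. It is plain if it is valid and each entry is $\All$, a subset of $\{<,\sim\}$, or a subset of $\{>,\sim\}$.
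\end{defn}

There are sixteen types, and so finitely many tables. Let $r\circ r'$ be the set of relations that can hold between $x$ and $z$ when $x,y,z$ are distinct, $x\mathrel{r}y$ and $y\mathrel{r'}z$. Extend this notation to sets by taking unions. A valid table satisfies $S_{ab}\circ S_{bc}\subseteq S_{ac}$, and we use this together with three rules, in which $r$ is arbitrary:
\begin{enumerate}
\item[(C1)] if $s\in\{<,>,\inc\}$, then $s\in s\circ r$ and $s\in r\circ s$;
\item[(C2)] ${<}\circ{>}={>}\circ{<}=\inc\circ\inc=\All$;
\item[(C3)] $\All\circ r=r\circ\All=\All$.
\end{enumerate}
For (C1) and (C2), add to a pair a third element that is below both, above both, or incomparable with both. Rule (C3) is Fact~\ref{fa:glue} for two pairs sharing one element.

\begin{prop}\label{pr:plain}
For each plain table $t$ there is a polynomial-time graph transformation $\dagger_t$ such that $\dagger_t(G,\varphi)$ induces $t(A)$, where $A$ is the pattern of $(\langle 2^P,\leq_G\rangle,\varphi)$. Its number of nodes is linear in $|P|$ plus the number of nodes of $G$.
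\end{prop}
\begin{proof}
Let $\Delta$ be the set of all literals, which induces equality. For each entry $S$ allowed in a plain table, the following graph $G^S$ relates $x$ to $y$ iff $x=y$ or their $\leq_G$-relation is in $S$:
\[
\begin{array}{c|@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
S&\All&\{<,\sim\}&\{<\}&\{>,\sim\}&\{>\}&\{\sim\}&\emptyset\\[2pt]
G^S&\text{empty}&G&G;\Delta&\overline G&\overline G;\Delta&G\parallel\overline G&\Delta
\end{array}
\]

Call $t$ \emph{split} if $S_{10},S_{01}\in\{\emptyset,\All\}$. If both are $\All$, then so is every entry by (C3), and the empty graph works. For the other split tables, obtain $H_1$ from $G^{S_{11}}$ by conjoining each node with $\varphi$, and $H_0$ from $G^{S_{00}}$ by conjoining each node with $\neg\varphi$. Take $K;(H_1\parallel H_0)$, where $K$ is $\{\varphi\}$ if $S_{10}=\All$, is $\{\neg\varphi\}$ if $S_{01}=\All$, and is $\{\varphi,\neg\varphi\}$ if both are empty.

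Suppose $t$ is not split. Exchanging the colours if necessary, $S_{10}$ is neither empty nor $\All$. By (C3), no entry is $\All$, so no entry contains $\inc$. By (C1), if $s\in\{<,>\}$ lies in $S_{01}$ then it lies in $S_{11}$, and if it lies in $S_{11}$ or $S_{00}$ then it lies in $S_{10}$. As $S_{10}$ does not contain both $<$ and $>$, one of them occurs nowhere. Replacing $G$ by $\overline G$ if necessary, we may assume that all entries are subsets of $\{<,\sim\}$.

Form a table with entry $\All$ where $t$ has $\sim$ and entry $\emptyset$ elsewhere. It acts on a pattern as $t$ acts after all elements have been made equivalent. It is therefore plain and split. Let $J$ be its graph. There are three cases.
\begin{itemize}
\item If $<$ occurs nowhere, take $G\parallel\overline G\parallel J$.
\item If ${<}\in S_{10}$ and $S_{01}\neq\emptyset$, then $<$ lies in every entry by (C1). Take $G;J$.
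\item If ${<}\in S_{10}$ and $S_{01}=\emptyset$, let $J'$ be the graph of the split table with $S'_{10}=\All$, $S'_{01}=\emptyset$, and $S'_{aa}$ equal to $\All$ if ${<}\in S_{aa}$ and to $\{\sim\}$ otherwise. Take $(G;J)\parallel J'$. Here $G;J$ keeps all strict comparisons and exactly the required ties, and $J'$ removes exactly the strict comparisons that $t$ omits. \qed
\end{itemize}
\end{proof}

We call the $\dagger_t$ \emph{plain transformations}. Applying a table commutes with restricting the set of worlds, so $\dagger_t(G,\varphi)$ is correct for every grounding at once. Plain transformations are thus relevant in the sense of~\cite{smv,sm}.

\subsection{Characterising operators with small graphs}

The next lemma says that, if all results have small graphs, one graph is right about many overlapping copies of a pattern. These copies need not lie together in any model to which the operator is applied.

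\begin{lem}\label{le:probe}
Fix a neutral operator $\star$, a pattern $B$ and a constant $c$. Let $n$ be sufficiently large, put $k=\lceil 2^{n/5}\rceil$, and let $\sqsubseteq$ be the restriction of $(2^nB)^\star$ to a copy of $B$. Let $U$ be presented with at most $cn$ atoms, and let $e_1,\dots,e_m:B\to U$ be embeddings, where $1\leq m\leq k^2$. Then one of the following holds.
\begin{enumerate}
\item[(a)] For some grounding of $Z_n\parallel G_U$, the model with input $q$ has pattern $2^nB$, and every graph inducing the result has size at least $k$.
\item[(b)] There are a graph $H$ with $|H|<k$ and a string $z$ such that, for all $i$ and all $x,y\in B$,
\begin{equation}\label{eq:right}
(z,e_i(x))\leq_H(z,e_i(y))\quad\text{iff}\quad x\sqsubseteq y.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
By neutrality, $\sqsubseteq$ does not depend on the chosen copy. For each function $f:\{0,1\}^n\to\{1,\dots,m\}$, take a grounding whose models are
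\[W_f=\{(z,e_{f(z)}(x))\mid z\in\{0,1\}^n,\ x\in B\}.\]
Its pattern is $2^nB$. By neutrality, a graph inducing the result on $W_f$ satisfies (\ref{eq:right}) for every $z$ and $i=f(z)$.

Suppose (b) fails, and let $|H|<k$. For each $z$, condition (\ref{eq:right}) fails for some $i$. So $H$ induces the result for at most a fraction
\[(1-1/m)^{2^n}\leq\exp(-2^n/k^2)\]
of the functions $f$. A graph of size less than $k$ over $O(n)$ atoms is described by $O(k\log n)$ bits for its nodes and $k^2$ bits for its order. There are thus $2^{O(k^2)}$ such graphs. Since $k^4=o(2^n)$, some $f$ is served by none of them, which is (a). \qed
\end{proof}

We can now prove the central result. It requires only neutrality.

\begin{theo}\label{th:lower}
Let $\star$ be neutral and let $A$ be a pattern. For all sufficiently large $n$, one of the following holds.
\begin{enumerate}
\item $(2^{n+1}A)^\star=t(2^{n+1}A)$ for some plain table $t$.
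\item There is a grounded P-graph of bounded width, with $O(n)$ atoms and $O(n)$ literals as nodes, whose model with input $q$ has pattern $2^{n+1}A$, such that every graph inducing the result has size at least $2^{n/5}$.
\end{enumerate}
The implied constants depend only on $A$.
\end{theo}
\begin{proof}
Put $B=2A$, and let $k$ and $\sqsubseteq$ be as in Lemma~\ref{le:probe}. Although $\sqsubseteq$ depends on $n$, it has finitely many possible values. Objects chosen in terms of $B$ and $\sqsubseteq$ alone therefore have bounded size. Suppose the second statement fails, so that alternative (b) holds in both applications of the lemma below.

Let $\Theta^+$ be the set of types of pairs of distinct $x,y\in B$ with $x\sqsubseteq y$, and $\Theta^-$ the set of types of pairs with $x\not\sqsubseteq y$. We do not yet know that they are disjoint. A \emph{path} in any pattern is a sequence $u_0,\dots,u_l$ in which consecutive elements are distinct and form a pair of type in $\Theta^+$. Let $t$ consist of the types of the pairs $(u_0,u_l)$, over all paths with $u_0\neq u_l$ in all patterns. Then $\Theta^+\subseteq t$.

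\smallskip\noindent\emph{Step 1: $t$ is valid.}
Let $x,y,y'$ be distinct elements of a pattern, with the types of $(x,y)$ and $(y,y')$ in $t$. By Fact~\ref{fa:glue}, we can glue on a pattern containing a path from $x$ to $y$, and then one containing a path from $y$ to $y'$. Their concatenation shows that the type of $(x,y')$ is in $t$.

\smallskip\noindent\emph{Step 2: $t\cap\Theta^-=\emptyset$.}
Otherwise some pattern contains a path $u_0,\dots,u_l$ with $(u_0,u_l)$ of type in $\Theta^-$. To each consecutive pair, glue a new copy of $B$ along a pair $x\sqsubseteq y$ of the same type. To $(u_0,u_l)$, glue a further copy along a pair $x\not\sqsubseteq y$ of the same type. This gives a pattern $U$ of bounded size, with $l+1$ embeddings of $B$. By Lemma~\ref{le:probe}, some $H$ and $z$ satisfy
\[(z,u_0)\leq_H\dots\leq_H(z,u_l)\qquad\text{and}\qquad(z,u_0)\not\leq_H(z,u_l).\]
This is impossible, as $\leq_H$ is transitive on all valuations.

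Every pair in $2^{n+1}A=2^nB$ can be moved into one copy of $B$ by permuting the copies of $A$. By neutrality, $(2^nB)^\star=t(2^nB)$. The same holds for any table that contains $\Theta^+$ and avoids $\Theta^-$.

If $t$ is plain, we are done. Otherwise some entry $S_{ab}\neq\All$ contains $\inc$ or contains both $<$ and $>$. By (C2), $a\neq b$. The endpoints of a path have colours that occur in $B$, so both colours occur in $A$. As $B=2A$, the type $(a,b,\inc)$ occurs in $B$.

\smallskip\noindent\emph{Step 3: the case $\inc\in S_{ab}$.}
Suppose $B$ has elements $x\not\sqsubseteq y$ of colours $a,b$. Their copies form a $2^n$-crown in $t(2^nB)$, since distinct copies of $B$ are incomparable. Lemma~\ref{le:crown}, applied to the result for $Z_n\parallel G_B$, would give the second statement. So $\Theta^-$ has no type with colours $a,b$.

Moreover, $S_{ba}=\emptyset$. Otherwise $\inc\in S_{aa}$ by (C1), then $S_{aa}=\All$ by (C2), and then $S_{ab}=\All$ by (C3). Now replace $S_{ab}$ by $\All$. The new table puts colour $a$ strictly below colour $b$ and acts as $t$ on each colour, so it is valid. By (C2), its diagonal entries have the required form, so it is plain. It contains $\Theta^+$ and avoids $\Theta^-$, which proves the first statement.

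\smallskip\noindent\emph{Step 4: the case $\{<,>\}\subseteq S_{ab}$ and $\inc\notin S_{ab}$ is impossible.}
Here (C1) and (C2) give $S_{aa},S_{bb}\subseteq\{\sim\}$, and then (C1) gives $S_{ba}=\emptyset$. A path from colour $a$ to colour $b$ thus changes colour exactly once and otherwise stays within clusters. That one step has the same type as the pair of endpoints. Hence
\[(a,b,<),\ (a,b,>)\in\Theta^+\qquad\text{and}\qquad(a,b,\inc)\in\Theta^-.\]

Let $s=|B|$, let $d$ be the number of linear extensions of the order on the clusters of $B$, and put $L=(2k+2)s$. An element of $U$ consists of a colour, an index in $\{0,\dots,s-1\}$, and a vector in $\{0,\dots,L-1\}^{2d}$. Order these elements by comparing their vectors coordinatewise. Writing numbers in binary presents $U$ with $O(n)$ atoms and $2d$ chains of literals.

For $1\leq i\leq k$, let $x_i$ have colour $a$, index $0$, first $d$ coordinates $2is$, and last $d$ coordinates $(2i+1)s$. Let $y_i$ have colour $b$, index $0$, and these two coordinate values exchanged. Then
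\[x_i<y_j\ \text{ if }i<j,\qquad x_i\bowtie y_i,\qquad x_i>y_j\ \text{ if }i>j.\]

Given $i,j$, choose $(x,y)$ in $B$ of the same type as $(x_i,y_j)$. We construct an embedding $e_{ij}:B\to U$ sending $(x,y)$ to $(x_i,y_j)$. Assign to each coordinate a linear extension that orders $x,y$ as the coordinate orders $x_i,y_j$, using every extension at least once. If $i\neq j$, all extensions and coordinates agree on the pair. If $i=j$, each direction occurs in $d$ coordinates and in between $1$ and $d$ extensions. So the assignment exists.

In each coordinate, map the clusters into $\{0,\dots,L-1\}$, strictly increasingly along the assigned extension and with the prescribed values at $x$ and $y$. The spacing by $s$ leaves enough room. Keep the colours, and choose indices that are distinct within each cluster and equal to $0$ at $x$ and $y$, which lie in different clusters. This is an embedding, because a finite partial order is the intersection of its linear extensions.

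Apply Lemma~\ref{le:probe} to these $k^2$ embeddings. We obtain $H$ with $|H|<k$ and $z$ such that $(z,x_i)\leq_H(z,y_j)$ iff $i\neq j$. This contradicts Lemma~\ref{le:crown}. \qed
\end{proof}

\begin{theo}\label{th:main}
For a neutral, replication invariant operator $\star$, exactly one of the following holds.
\begin{enumerate}
\item For every grounded P-graph $\langle\gamma,G\rangle$ and input $\varphi$, there is a plain table $t$ such that $\dagger_t(G,\varphi)$ induces the result. In particular, the result has a graph of size polynomial in $|P|+|G|+|\varphi|$.
\item For all sufficiently large $n$, there are a P-graph of bounded width with $O(n)$ atoms and $O(n)$ literals as nodes, a grounding and an atomic input, such that every graph inducing the result has size at least $2^{n/5}$.
\end{enumerate}
\end{theo}
\begin{proof}
If every pattern $A$ has a plain $t$ with $A^\star=t(A)$, then Proposition~\ref{pr:plain} gives the first statement. Otherwise fix $A$ with no such table. No plain table gives $(2^{n+1}A)^\star$ either, since by replication invariance it would give $A^\star$ on each copy. Theorem~\ref{th:lower} gives the second statement. The two size bounds are incompatible. \qed
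\end{proof}

Notice that a single small model can place an operator on the exponential side. Take $v<u<w$, with the input false only at $v$. \textsc{Faith} and \textsc{CB} turn this into $u<v<w$. The pairs $(v,u)$ and $(v,w)$ have the same type but different outcomes, so no table gives this result.

\subsection{Counting the grounding}

The groundings in Lemma~\ref{le:probe} may be long. We now count them as part of the input. We also allow the result to be stored in any form that permits quick comparisons.

\begin{defn}
An operator is compact if, for every $\langle\gamma,G\rangle$ and $\varphi$, some Boolean circuit of size polynomial in $|P|+|\gamma|+|G|+|\varphi|$ decides $w\leq_{\star\varphi}w'$ for all $w,w'$ satisfying $\gamma$. It is graph-compact if the result is always induced by a P-graph within such a bound.
\end{defn}

An operator is compact whenever its results have polynomial size in some formalism that compares worlds in polynomial time. In particular, graph-compact operators are compact. No limit is placed on the time needed to find the representation.

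Recall that $\UU$ consists of the languages for which both membership and non-membership have unique, polynomially verifiable certificates. The assumption below holds, for instance, if integer factorisation has no polynomial-size circuits.

\begin{theo}\label{th:compact}
Assume $\UU\not\subseteq\Ppoly$. A neutral, replication invariant operator $\star$ is compact iff for every pattern $A$ there is a table $t$, not necessarily valid, with $A^\star=t(A)$.
\end{theo}
\begin{proof}
Given such a table, a circuit can test equality, compute the type of the two worlds, and look it up.

Conversely, suppose $A$ has pairs $(x_0,x_0')\notin A^\star$ and $(x_1,x_1')\in A^\star$ of the same type. Glue two copies of $A$ along these pairs. We obtain a pattern $U$ and embeddings $e_0,e_1:A\to U$, where $e_b$ sends $(x_b,x_b')$ to a common pair $(u,u')$. Fix a presentation of $U$.

Let $D\in\UU$. For each $n$ there is a formula $\chi(z,y,b)$ of polynomial size such that every $z\in\{0,1\}^n$ has exactly one satisfying extension $(y,b)$, and in it $b=1$ iff $z\in D$. Indeed, let $y$ contain the certificate for the answer $b$ and the values of all gates of its verifier.

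Ground $Z_n\parallel G_U$ by a formula whose models are the tuples $(z,v,y,b)$ for which
\begin{itemize}
\item $v\in\{u,u'\}$ and all bits of $(y,b)$ are zero, or
\item $\chi(z,y,b)$ holds and $v\in e_b(A)\setminus\{u,u'\}$.
\end{itemize}
Since $U$ is fixed, this grounding has polynomial size. The graph ignores $y$ and $b$, so the fibre at $z$ is a copy of $e_1(A)$ if $z\in D$, and of $e_0(A)$ otherwise. The whole pattern is $2^nA$. By neutrality and replication invariance,
\[(z,u,0,0)\leq_{\star q}(z,u',0,0)\quad\text{iff}\quad z\in D.\]
Compactness would thus give $D\in\Ppoly$ for every $D\in\UU$. \qed
\end{proof}

For separable operators a weaker assumption suffices, and the table no longer varies with the model. We use the following consequence of the Valiant--Vazirani theorem~\cite{vv}: if polynomial-size circuits separate unsatisfiable from uniquely satisfiable CNF formulas, then $\NP\subseteq\Ppoly$. We code CNFs with given numbers of clauses and variables by strings $z$ that record which literals occur in which clauses. The statement ``$y$ satisfies $z$'' is then a propositional formula of polynomial size.

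\begin{theo}\label{th:sep}
Assume $\NP\not\subseteq\Ppoly$, and let $\star$ be neutral and separable. Then $\star$ is compact iff there is one valid table $t$ with $A^\star=t(A)$ for all $A$. It is graph-compact iff there is one plain table with this property.
\end{theo}
\begin{proof}
Both conditions are sufficient, by table lookup and Proposition~\ref{pr:plain}.

Let $\star$ be compact. Suppose that deleting an element $u$ from a pattern $A$ changes whether the result holds of some pair $(x,x')$ of other elements. Let $z$ range over CNF codes of length $n$. Ground $Z_n\parallel G_A$ by the worlds $(z,v,0)$ for $v\in A\setminus\{u\}$, together with the worlds $(z,u,y)$ for which $y$ satisfies $z$. This grounding has polynomial size. The fibre at $z$ is a copy of $A\setminus\{u\}$ if $z$ is unsatisfiable, and of $A$ if $z$ is uniquely satisfiable. By separability, comparing $(z,x,0)$ with $(z,x',0)$ in the result distinguishes these cases. This contradicts our assumption.

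We may therefore delete all other elements without changing the outcome for a pair. By neutrality, the outcome depends only on its type. This defines a table $t$, which is valid because $\star$ returns preorders.

Suppose $t$ is not plain. By (C2), an offending entry $S_{ab}$ has $a\neq b$. If $\inc\in S_{ab}$, choose $r\notin S_{ab}$ and take $2^n$ disjoint copies of a pair of type $(a,b,r)$. Otherwise $\{<,>\}\subseteq S_{ab}$, and we take $C_n;\{q,\neg q\}$ with grounding $\top$. In each case, a grounded graph of size $O(n)$ yields a result containing a $2^n$-crown. By Lemma~\ref{le:crown}, $\star$ is not graph-compact. \qed
\end{proof}

\subsection{Returning to revision and contraction}

\begin{coro}\label{co:unique}
Assume $\NP\not\subseteq\Ppoly$. Among the compact, neutral and separable operators satisfying \textsc{DP12}:
\begin{enumerate}
\item exactly one satisfies \textsc{Faith}, namely Lexicographic Revision, induced by $\{\varphi\};G$;
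\item exactly one satisfies \textsc{Harper}, and it is induced by $(G;\{\varphi,\neg\varphi\})\parallel\{\neg\varphi\}$.
\end{enumerate}
\end{coro}
\begin{proof}
By Theorem~\ref{th:sep}, such an operator has a valid table, and \textsc{DP12} gives $S_{11}=S_{00}=\{<,\sim\}$. Consider the four patterns with one element $w$ of colour $1$ and one element $v$ of colour $0$. On these, \textsc{Faith} forces $S_{10}=\All$ and $S_{01}=\emptyset$.

\textsc{Harper} preserves $v<w$, so ${<}\in S_{01}$. In the other three patterns it makes both elements minimal, hence equivalent or incomparable. If $S_{10}\neq\emptyset$, then ${<}\in S_{10}$ by (C1), and the pattern $w<v$ gives ${>}\in S_{01}$. Then $S_{01}=\All$ by (C2) and $S_{11}=\All$ by (C3), a contradiction. So $S_{10}=\emptyset$ and $S_{01}=\{<\}$, which is the table of the displayed graph. Under this table, a $\varphi$-world is minimal iff it was minimal before, and a $\neg\varphi$-world is minimal iff it belongs to $\Min_\leq\sem{\neg\varphi}$. Thus \textsc{Harper} holds. \qed
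\end{proof}

These two operators add at most three nodes per change, so their graphs grow linearly along any history. The contraction, however, turns a tie between a $\varphi$-world and a $\neg\varphi$-world into incomparability. It violates the usual requirement~\cite{cgmw} that a $\neg\varphi$-world at least as plausible as a $\varphi$-world remain so. Under the hypotheses of the corollary, no contraction meets that requirement.

For the postulates that motivated grounding, no invariance assumption is needed. The proof is in the spirit of the results on circumscription in~\cite{cdss}. For Natural Revision, we can also exclude the use of auxiliary atoms. Say that $\beta$ is \emph{believed given} $\alpha$ if $\Min_\leq\sem\alpha\subseteq\sem\beta$.

\begin{prop}\label{pr:natural}
The following hold already for input graphs of width two.
\begin{enumerate}
\item If a compact operator satisfies \textsc{Faith} and \textsc{CB}, then $\NP\subseteq\Ppoly$.
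\item Suppose every result of Natural Revision has the same conditional beliefs over $P$ as some grounded P-graph of polynomial total size, possibly over more atoms. Then $\Sigma^p_2\subseteq\Pi^p_2/\mathrm{poly}$, and so the polynomial hierarchy collapses~\cite{yap}.
\end{enumerate}
\end{prop}
\begin{proof}
Use $Z_n$ followed by a chain of two atoms, which allows three levels in each fibre. For each CNF code $z$, admit a bottom world $v_z$, a top world $w_z$, and one middle world for each assignment satisfying $z$. Let $q$ be false exactly at the bottom worlds. The grounding has polynomial size.

If $z$ is satisfiable, neither $v_z$ nor $w_z$ belongs to $\Min_\leq\sem q$, so $v_z\leq_{\star q}w_z$ by \textsc{CB}. Otherwise \textsc{Faith} makes $w_z$ minimal and $v_z$ non-minimal, so $v_z\not\leq_{\star q}w_z$. This proves the first statement.

For the second, index the fibres by pairs $(z,a)$, where $a$ assigns a first block of variables of $z$. The middle worlds are now the satisfying completions of $a$. Fix a bottom world $v$, and let $\alpha_z$ be a short formula describing $v$ and the worlds $w_{z,a}$ for all $a$. If some $a$ has no satisfying completion, Natural Revision by $q$ moves $w_{z,a}$ below $v$, and $q$ is believed given $\alpha_z$. Otherwise the order on $\sem{\alpha_z}$ is unchanged, and $v$ is minimal there. These queries thus decide a $\Sigma^p_2$-complete problem. But conditional belief in a grounded P-graph is in $\Pi^p_2$: it says that every world satisfying $\alpha\wedge\neg\beta$ has an $\alpha$-world strictly below it. \qed
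\end{proof}

The representation of \textsc{Faith} and \textsc{CB} in~\cite{sm} uses a formula for the minimal worlds, obtained as a disjunction over the maximal chains of the graph. This formula needs correction when the graph is not a chain. For the unordered graph $\{p,r\}$, with grounding and input $\top$, it gives $p\vee r$, whereas the minimal worlds are those satisfying $p\wedge r$. A correct formula always exists, and placing it before the graph gives an operator satisfying \textsc{Faith} and \textsc{CB}. By Proposition~\ref{pr:natural}, no correct replacement has polynomial size unless $\NP\subseteq\Ppoly$.

\section{Final Considerations}\label{sec:final}

Grounding makes every dynamic operator expressible on priority graphs. We have shown that, for neutral and replication invariant operators, this gain reduces to a choice among finitely many ungrounded transformations once the new graph must be polynomial in the vocabulary, the old graph and the input. That choice may itself be hard to compute. For separable operators, assuming $\NP\not\subseteq\Ppoly$, no gain remains even when the size bound may depend on the grounding.

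Our lower bounds use exponentially many incomparable worlds, which arise as soon as a graph contains two opposed chains. They do not apply to agents whose orders are always total, and this is why they are consistent with the positive results for such agents~\cite{lib}.

Two questions remain open. First, for neutral, replication invariant operators that are not separable, we have not characterised graph-compactness with the grounding counted. Having a plain table on every pattern is sufficient and, under the assumption of Theorem~\ref{th:compact}, having some table is necessary. Second, one may allow auxiliary atoms and ask only that conditional beliefs be preserved. Proposition~\ref{pr:natural} excludes Natural Revision in this setting, unless the polynomial hierarchy collapses, but we have no general classification for it.

\end{document}
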